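# Worst-Case Bias and Variance of Least Squares Sine Fitting from Finite Quantized Records: the Random Phase Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sine wave of amplitude $A$, without noise or offset and with uniformly distributed initial phase, is sampled coherently at $N$ points and quantized by an ideal mid-tread quantizer of step $\Delta$. This paper bounds the error of the least squares estimator of $A^2$ for finite $N$, uniformly in the amplitude. The bias is smaller in magnitude than $2\sqrt2\,\zeta(3/2)\pi^{-2}\sqrt{A\Delta^3}$ for every $N\ge3$, and the constant is optimal. In the worst case over $A$, the bias approaches its limit at the exact rate $\Delta^2N^{-2/3}$, with an explicit constant. For large $N$, the worst-case ratio between the variance and its white-noise approximation lies between constant multiples of $\log\log N$ and $(\log N)^{2/3}$. The limit of this ratio is determined whenever $A/\Delta$ stays outside a window of multiplicative width $N^{o(1)}$ around $N$.

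## I. Introduction

The noise model of quantization replaces a quantizer of step $\Delta$ by additive white noise of variance $\Delta^2/12$. It gives uncertainty figures at once, but it does not say how wrong they can be. A guaranteed figure must hold for the record length actually used and, since the amplitude is unknown, for every amplitude.

### A. Sine Fitting and Quantization

Least squares (LS) sine fitting is the standard way to recover the amplitude of a test signal from the output of an analog-to-digital converter. For the estimator $\hat A^2$ of the square amplitude, the noise model predicts the bias $\Delta^2/(3N)$ and, to leading order, the variance

$$
\frac{2A^2\Delta^2}{3N}. \tag{1}
$$

These are the additive-noise formulas of [2], [3] with noise variance $\Delta^2/12$. The true quantization error, however, is a function of the single random initial phase, so its samples are dependent.

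### B. The State of the Art

Carbone and Schoukens [1] derived exact series for the moments of $\hat A^2$. They showed that, as $N\to\infty$, the variance vanishes and the bias tends to a limit that is $O(A^{2/3}\Delta^{4/3})$ for $A\ge\Delta$. They proved no rate in $N$. From numerical evidence they conjectured that the exponent $4/3$ can be raised, and that the envelope of the negative peaks is an approximate, tight bound on the magnitude of the bias.

The same estimator appears in frame theory, as linear reconstruction from a quantized planar harmonic frame. Wang and Xu [4] bounded its error, for a fixed signal, by $O(\sqrt{\Delta/N}+\Delta^{3/2})$ and showed that the order $\Delta^{3/2}$ is attained. The exponent $3/2$ of the limiting error is therefore theirs. For fixed $A$, their estimate corresponds to a variance $O(\Delta/N+\Delta^3)$. Higher dimensions are treated in [4], [5], and random frames in [6]. The noise model is examined for a fixed frame and $\Delta\to0$ in [7], and for low-level sine waves in [8]. It is also known that the spectrum of a quantized sinusoid has an Airy-type peak near the harmonic of order $2\pi A/\Delta$ [9], [10].

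### C. The Main Results

Table I compares these results with the ones proved here under the assumptions of Section II. The statements are in Section III and the proofs are in the Appendices.

**Table I. Properties of $\hat A^2$.** Here $\rho$ is the variance divided by (1), and $M=\operatorname{lcm}(2,N)$.

| Quantity | Earlier results | This paper |
|---|---|---|
| Magnitude of the bias | $O(\Delta^{4/3})$ as $N\to\infty$ [1]; $O(\sqrt{\Delta/N}+\Delta^{3/2})$ for fixed $A$ [4] | Below $0.74865\ldots\sqrt{A\Delta^3}$ for all $A$ and $N\ge3$, with optimal constant |
| Bias minus its limit | Tends to $0$ for fixed $A/\Delta$ [1] | Supremum over $A$ asymptotic to $C_{\rm Ai}\Delta^2M^{-2/3}$ |
| Variance | Tends to $0$ [1]; $O(\Delta/N+\Delta^3)$ for fixed $A$ [4] | $O(A^2\Delta^2(\log N)^{2/3}/N)$ for all $A$ |
| Excess over the noise model | Observed in simulations [1] | $\sup_A\rho\ge c\log\log N$ for large $N$ |

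## II. System Model and a Motivating Example

The setting is the main one of [1].

* **Assumption 1.** The input is $s_i=-A\cos(t_i+\varphi)$, with $t_i=2\pi\lambda i/N$ and $i=0,\dots,N-1$. Here $A>0$, $N\ge3$, and $\lambda$ is an integer coprime to $N$.
* **Assumption 2.** The phase $\varphi$ is uniform in $[0,2\pi)$.
* **Assumption 3.** The data are $y_i=\Delta\lfloor s_i/\Delta+1/2\rfloor$, with no noise, offset or overload.

The LS estimator of $\theta=(A\cos\varphi,A\sin\varphi)$ is

$$
\hat\theta=\frac2N\sum_{i=0}^{N-1}y_i\,(-\cos t_i,\ \sin t_i),
$$

and $\hat A=\|\hat\theta\|$. Write

$$
R=\frac A\Delta,\qquad \operatorname{bias}(A,\Delta,N)=E(\hat A^2)-A^2,\qquad \rho=\frac{3N\operatorname{Var}(\hat A^2)}{2A^2\Delta^2}.
$$

As an example, take $\lambda=1$ and increase $N$ from $1001$ to $2002$. Formula (1) predicts that the variance is halved. But each new sample lies half a period from an old one, and almost surely has the opposite quantized value. The estimate does not change at all. The record length thus acts only through

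$$
M=\operatorname{lcm}(2,N).
$$

Throughout, $X\ll Y$ and $X=O(Y)$ mean $|X|\le CY$ with an absolute constant $C$, and $j$ is the imaginary unit.

## III. Properties of the Least Squares Estimator

### A. Mathematical Modeling

The fundamental of the quantization error changes the amplitude by $2g$, where

$$
g=g(A,\Delta)=\frac\Delta\pi\sum_{k\ge1}\frac{(-1)^k}{k}J_1(2\pi kR).
$$

It produces the limiting bias $\operatorname{bias}(A,\Delta)=4g(A+g)$ found in [1]. In a finite record, the harmonics of orders $mM\pm1$, $m\ge1$, are aliased onto the fundamental. They account for the rest of the bias and for all of the variance (Appendix A). The task is to estimate their sum uniformly in $R$.

### B. Square Amplitude Estimation: Bias

Let $\gamma=\zeta(3/2)/(\sqrt2\,\pi^2)=0.18716\ldots$

**Theorem 1.** *Under Assumptions 1–3, for all $A>0$, $\Delta>0$ and $N\ge3$,*

$$
|\operatorname{bias}(A,\Delta,N)|<4\gamma\sqrt{A\Delta^3}.
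$$

*If $A=(p-\frac12)\Delta$ and the integer $p$ tends to infinity, then $\operatorname{bias}(A,\Delta,N)/\sqrt{A\Delta^3}\to-4\gamma$, uniformly in $N$.*

At these amplitudes the envelope proposed in [1] is $4Ag$, and Appendix B shows that it equals $-4\gamma\sqrt{A\Delta^3}\,(1+O(1/p))$. Theorem 1 thus gives a precise form of the envelope conjecture, valid for every record length.

The next result isolates the effect of a finite record. With $\operatorname{Ai}$ the Airy function, put

$$
\mathcal A(s)=\sum_{i\ge1}i^{-8/3}\operatorname{Ai}(-i^{2/3}s)^2,\qquad C_{\rm Ai}=\frac{2^{11/3}}{\pi^2}\max_{s\in\mathbb R}\mathcal A(s).
$$

Since $\max\operatorname{Ai}^2=0.2869\ldots$ and $\zeta(8/3)<1.29$, one has $0.36<C_{\rm Ai}<0.48$.

**Theorem 2.** *Under Assumptions 1–3, $\operatorname{bias}(A,\Delta,N)\ge\operatorname{bias}(A,\Delta)$. As $N\to\infty$,*

$$
\sup_{A>0}\big[\operatorname{bias}(A,\Delta,N)-\operatorname{bias}(A,\Delta)\big]=(C_{\rm Ai}+o(1))\,\Delta^2M^{-2/3}.
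$$

### C. Square Amplitude Estimation: Variance

**Theorem 3.** *There are absolute positive constants $c,C,C_0,N_0$ such that the following holds under Assumptions 1–3 for every $N\ge N_0$. Put*

$$
w_N=\exp\!\big(C_0(\log N)^{2/3}(\log\log N)^{1/3}\big).
$$

*(a) The worst-case variance ratio satisfies*

$$
c\log\log N\le\sup_{A>0}\rho\le C(\log N)^{2/3}.
$$

*(b) If $A/\Delta\le N/w_N$, then $\rho\le C/\log N$.*

*(c) If $A/\Delta\ge Nw_N$, then $|\rho-2N/M|\le C/\log N$.*

The value $2N/M$ is $1$ for odd $N$ and $2$ for even $N$. Parts (b) and (c) hold at each individual amplitude, with no averaging over $A$.

### D. Amplitude Estimation and Mean Square Error

**Corollary 4.** *Under Assumptions 1–3,*

$$
E\|\hat\theta-\theta\|^2\le4\gamma^2\Delta^3/A+O(\Delta^2N^{-2/3}).
$$

*If $A\ge\Delta$, then $E(\hat A)=A+2g+O(\Delta/N)$. Moreover, Theorem 3, restricted to $A\ge\Delta$, holds with $6N\operatorname{Var}(\hat A)/\Delta^2$ in place of $\rho$.*

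## IV. Results and Discussion

### A. An Application Example

For a 10-bit converter with $\Delta=2^{-9}$, operated without overload at $A\le1$, Theorem 1 bounds the bias by $6.5\cdot10^{-5}$ for every record length. Near full scale the proved bound of [1] is about $4.8\cdot10^{-4}$, and it applies only in the limit $N\to\infty$.

### B. Influence of the Input Amplitude

The lower bounds in Theorems 2 and 3(a) are both obtained with $2\pi A/\Delta=(1+o(1))M$. For even $N$, this means that the sine wave, at its steepest point, moves by about one quantization step between adjacent sampling phases. The finite-record part of the bias can then exceed the noise-model bias by a factor of order $N^{1/3}$. No fixed safety factor turns (1) into an upper bound on the variance.

### C. Limitations

The two bounds in Theorem 3(a) determine the worst-case variance only up to a logarithmic factor, and the gap is not closed here. It has the same form as the classical gap for $\zeta(1+jt)$ between Diophantine lower bounds and Vinogradov's upper bound [12]. The constants in Theorem 3 have not been computed, so that theorem gives no numerical bound at practical record lengths. Offset, input noise and incoherent sampling are not covered.

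## V. Conclusions

For noise-free coherent sampling with random phase, the bias of $\hat A^2$ has a closed-form bound with optimal constant for all record lengths. Its worst-case rate of convergence is $N^{-2/3}$. The noise model can underestimate the variance by an unbounded factor, but this factor is $O((\log N)^{2/3})$, and it can diverge only when $A/\Delta=N^{1+o(1)}$.

## Appendix A. Frequency Domain Representation of the Estimator

In all Appendices $\Delta=1$, by scaling, so $A=R$. Shifting $\varphi$ by $\pi$ and reordering the samples, we may take $s_i=R\cos(t_i+\varphi)$ and $t_i=2\pi i/N$. Put

$$
x_k=2\pi kR,\qquad u=2\pi R/M,\qquad\text{so that } x_k=Mku.
$$

### A. Aliased Harmonics

Let $e(x)=\lfloor x+\frac12\rfloor-x$ and $f(t)=e(R\cos t)$. Off the jumps, $e(x)=\sum_{k\ge1}(-1)^k\sin(2\pi kx)/(\pi k)$, with bounded convergence. As in [1], the Jacobi–Anger expansion gives the Fourier coefficients $f_n=f_{-n}$ of $f$. They vanish for even $n$, and

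$$
f_n=\frac{(-1)^{(n-1)/2}}{\pi}\sum_{k\ge1}\frac{(-1)^k}{k}J_n(x_k)\qquad(n>0\text{ odd}).
$$

In particular $f_1=g$.

Let $Z=\frac2N\sum_iy_ie^{-j(t_i+\varphi)}$. Then $\hat A=|Z|$ and $\|\hat\theta-\theta\|=|Z-R|$. Averaging over the $t_i$ retains only frequencies divisible by $N$. Hence, in $L^2$ of the phase,

$$
Z=\mu+D,\qquad \mu=R+2g,\qquad D=2\sum_{m\ne0}f_{1+mM}\,e^{jmM\varphi}.
$$

An equivalent decomposition is used in [4, Sec. 5]. With $S=E|D|^2$,

$$
\operatorname{bias}(R,1,N)=4Rg+4g^2+S,\qquad 0\le4g^2+S\le2E f(\varphi)^2\le\tfrac12. \tag{A.1}
$$

The middle inequality is Parseval's identity, since the classes $1$ and $-1$ modulo $M$ are disjoint.

The Bessel recurrences give $S=V+W$, where

$$
V=E(\operatorname{Re}D)^2=\frac8{\pi^2}\sum_{m\ge1}p_{mM}^2,\qquad W=E(\operatorname{Im}D)^2=\frac8{\pi^2}\sum_{m\ge1}q_{mM}^2,
$$

$$
p_n=\sum_{k\ge1}\frac{(-1)^k}kJ_n'(x_k),\qquad q_n=\sum_{k\ge1}\frac{(-1)^k}k\,\frac n{x_k}J_n(x_k).
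$$

Indeed, $|f_{n+1}+f_{n-1}|=\frac2\pi|p_n|$ and $|f_{n+1}-f_{n-1}|=\frac2\pi|q_n|$ for even $n$.

We have $|f|\le\min(\frac12,R)$, and $f$ has total variation $O(R)$ over a period. Also, $D/2$ is the error of an $N$-point Riemann sum for the mean of $f(t)e^{-jt}$. Therefore

$$
|D|\ll\min(1,R/N),\qquad p_n,\,q_n\ll R/n\le n^{-2/3}\quad(n>R^3,\ n\text{ even}). \tag{A.2}
$$

### B. Bessel Function Estimates

Define

$$
\Phi(x,n)=\sqrt{x^2-n^2}-n\arccos(n/x),\qquad a(t)=(1-t^2)^{1/4}.
$$

The function $\Phi$ is homogeneous of degree one, with $\partial_x\Phi=\sqrt{1-n^2/x^2}$ and $\partial_n\Phi=-\arccos(n/x)$.

We use the classical bound $|J_0(x)|\le\sqrt{2/(\pi x)}$ and the following facts for integers $n\ge4$. They are standard consequences of Olver's uniform Airy expansions and of $|J_n(x)|\le(x/2)^n/n!$ [11, §§10.14, 10.19, 10.20].

* **(J1)** For $x>0$, $J_n(x)\ll x^{-1/4}(|x-n|+x^{1/3})^{-1/4}$.
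* **(J2)** For $0<x\le n/2$, $\frac nx|J_n(x)|+|J_n'(x)|\ll x/n^2$. For $n/2\le x\le n$, $J_n'(x)\ll n^{-2/3}$.
* **(J3)** For $x>n$, $J_n'(x)=-\sqrt{2/(\pi x)}\,\big[a(n/x)\sin(\Phi(x,n)-\frac\pi4)+O(n^{-1/6})\big]$.
* **(J4)** As $n\to\infty$, $n^{1/3}J_n(n+2^{-1/3}sn^{1/3})\to2^{1/3}\operatorname{Ai}(-s)$, locally uniformly in $s$.

The form (J3), which is valid up to the turning point, comes from inserting $\operatorname{Ai}'(-t)=\pi^{-1/2}t^{1/4}\sin(\frac23t^{3/2}-\frac\pi4)+O(1)$, $t\ge0$, in the uniform expansion of $J_n'$.

### C. Reduction of the Variance

Put

$$
P_n=\sum_{x_k>n}\frac{(-1)^k}{k\sqrt{x_k}}\,a(n/x_k)\sin\!\Big(\Phi(x_k,n)-\frac\pi4\Big),\qquad U=\frac{16}{\pi^3}\sum_{1\le m\le R^3/M}P_{mM}^2.
$$

For every $t>0$,

$$
\sum_{x_k>t}k^{-1}x_k^{-1/2}\ll\max(t,R)^{-1/2},\qquad\text{so}\quad P_n\ll\max(n,R)^{-1/2}. \tag{A.3}
$$

By (J2), the terms of $p_n$ with $x_k\le n$ sum to $O(n^{-2/3})$. Then (J3) and (A.3) give $p_n=-\sqrt{2/\pi}\,P_n+O(n^{-2/3})$. Use this for $n\le R^3$, and (A.2) for $n>R^3$. Minkowski's inequality yields

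$$
\sqrt V=\sqrt U+O(M^{-2/3}). \tag{A.4}
$$

Finally, $\hat A^2=\mu^2+2\mu\operatorname{Re}D+|D|^2$, and $|D|^2\ll R/N$ by (A.2). The standard deviation of $\hat A^2$ is therefore $2|\mu|\sqrt V+O(R/N)$, and

$$
\sqrt\rho=\frac{|\mu|}{R}\sqrt{6NU}+O(N^{-1/6}). \tag{A.5}
$$

Here $\mu=0$ for $R\le\frac12$, while $\mu/R=1+O(R^{-3/2})$ by Lemma B.1 below. In particular $|\mu|/R\ll1$.

## Appendix B. Bound on the Bias: Proof of Theorem 1

**Lemma B.1.** *For all $R>0$, $|g|<\gamma R^{-1/2}$. For $R\ge1$, $g<0.114R^{-1/2}$. For $R=p-\frac12$ with $p$ a positive integer, $\sqrt R\,g=-\gamma+O(1/R)$.*

*Proof.* Hankel's integral [13, §6.12] reads

$$
J_1(x)=\sqrt{\frac2{\pi x}}\ \operatorname{Re}\frac{e^{j(x-3\pi/4)}}{\Gamma(3/2)}\int_0^\infty e^{-t}t^{1/2}\Big(1+\frac{jt}{2x}\Big)^{1/2}dt.
$$

Take $x=x_k$, replace $t$ by $2\pi kt$, and sum over $k$. With $v=e^{-2\pi t}$ and $z=-e^{2\pi jR}$, this gives

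$$
\sqrt R\,g=\frac{4\sqrt2}\pi\int_0^\infty t^{1/2}\operatorname{Re}\Big[e^{-3\pi j/4}\Big(1+\frac{jt}{2R}\Big)^{1/2}\frac{vz}{1-vz}\Big]dt. \tag{B.1}
$$

The interchange is justified by absolute convergence. We shall use

$$
\frac{4\sqrt2}\pi\int_0^\infty t^{1/2}v^k\,dt=\frac1{\pi^2k^{3/2}},\qquad \Big|\Big(1+\frac{jt}{2R}\Big)^{1/2}-1\Big|\le\frac t{4R}. \tag{B.2}
$$

*Lower bound.* If $R=p-\frac12$, then $z=1$. Write the square root as $b_1+jb_2$, with $b_1>1$ and $b_2>0$. Since $b_1^2-b_2^2=1$,

$$
\operatorname{Re}\big[e^{-3\pi j/4}(b_1+jb_2)\big]=-\frac1{\sqrt2\,(b_1+b_2)}>-\frac1{\sqrt2}.
$$

Thus $\sqrt R\,g>-\gamma$ at these points, and (B.2) gives $\sqrt R\,g=-\gamma+O(1/R)$.

Direct integration of the quantizer staircase gives the finite formula of [1],

$$
Rg=-\frac{R^2}2+\frac2\pi\sum_{1\le k\le R+1/2}\sqrt{R^2-(k-\tfrac12)^2}.
$$

Hence $Rg+\gamma\sqrt R$ is concave on $[0,\frac12]$ and on each interval $[p-\frac12,p+\frac12]$. It vanishes at $0$ and is positive at all the other endpoints. So it is positive for all $R>0$.

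*Upper bound.* The point $vz/(1-vz)$ lies on the circle with center $v^2/(1-v^2)$ and radius $v/(1-v^2)$. Therefore

$$
\operatorname{Re}\Big[e^{-3\pi j/4}\frac{vz}{1-vz}\Big]\le\frac{v-v^2/\sqrt2}{1-v^2},\qquad\Big|\frac{vz}{1-vz}\Big|\le\frac v{1-v}.
$$

By (B.1) and (B.2),

$$
\sqrt R\,g\le\frac{\zeta(3/2)}{\pi^2}\Big(\frac34-2^{-3/2}\Big)+\frac{3\zeta(5/2)}{16\pi^3R}<0.105+\frac{0.0082}R.
$$

This is below $\gamma$ for $R\ge\frac12$ and below $0.114$ for $R\ge1$. For $R<\frac12$, $g=-R/2$ is negative. ∎

*Proof of Theorem 1.* By (A.1), the bias lies in $[4Rg,\,4Rg+\frac12]$. Lemma B.1 gives the lower bound $-4\gamma\sqrt R$ and the limit statement. For the upper bound there are three ranges.

If $R\le\frac12$, the bias is $-R^2<0$.

If $\frac12<R<1$, then $y_i\in\{0,\pm1\}$. The LS fit is an orthogonal projection, so $\hat A^2\le\frac2N\sum_iy_i^2$. The bias is therefore at most

$$
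\frac4\pi\arccos\frac1{2R}-R^2.
$$

This function is concave. At $R=\frac34$ its value is below $0.509$ and its slope lies in $(0,0.02)$. It is thus below $0.514$ on the whole range, whereas $4\gamma\sqrt R>0.529$.

If $R\ge1$, the Fourier series of $e(x)^2$ gives

$$
Ef(\varphi)^2=\frac1{12}+\frac1{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}J_0(x_k)\le\frac1{12}+\frac{\zeta(5/2)}{\pi^3\sqrt R}<0.127.
$$

By (A.1), the bias is below $0.456\sqrt R+0.254\le0.71\sqrt R<4\gamma\sqrt R$. ∎

## Appendix C. Finite-Record Bias: Proof of Theorem 2

By (A.1), the difference in the theorem equals $S\ge0$.

### A. Very Large Amplitudes

Let $R>M^2$. For $\sin t\ne0$, the sine series of $e$ gives the covariance formula also found in [1],

$$
Ef(\varphi)f(\varphi+t)=\frac1{2\pi^2}\sum_{k,l\ge1}\frac{(-1)^{k+l}}{kl}\Big[J_0(2\pi R|k-le^{jt}|)-J_0(2\pi R|k+le^{jt}|)\Big].
$$

Since $|k\pm le^{jt}|\ge\sqrt{kl}\,|\sin t|$, this is $O((R|\sin t|)^{-1/2})$. The sum of $|\sin t_i|^{-1/2}$ over the indices with $\sin t_i\ne0$ is $O(N)$. At most $2N$ ordered pairs of samples have a phase difference with zero sine. Hence

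$$
S\le E|Z-R|^2\ll N^{-1}+R^{-1/2}\ll M^{-1}.
$$

These amplitudes do not affect the claimed asymptotics.

### B. Reduction to One Term per Harmonic

Let $R\le M^2$. By (A.3) and (A.4), $V\ll(\log M)/M$, so it remains to study $W$.

Let $k(n)\ge1$ minimize $|x_k-n|$. Then $n\le\frac32x_{k(n)}$, and $|x_k-n|\ge\pi R$ for all other $k$. The terms of $q_n$ with $k\ne k(n)$ fall into three groups.

* Those with $x_k\le n/2$ sum to $O(1/n)$, by (J2).
* Those with $x_k\ge2n$ sum to $O(n^{-1/2})$, by (J1) and (A.3).
* By (J1), the others sum to $O\big(\frac Rn\,n^{-1/4}\sum_{1\le i\ll n/R}(iR)^{-1/4}\big)=O(n^{-1/2})$.

For $n=mM$ and $k=k(n)$, put

$$
B_m=\Big(\frac n{kx_k}J_n(x_k)\Big)^2,\qquad B=\sum_{1\le m\le R^3/M}B_m.
$$

Using (A.2) for $n>R^3$, we obtain

$$
\sqrt W=\sqrt{8B/\pi^2}+O\big(\sqrt{(\log M)/M}\big).
$$

It therefore suffices to show that $\sup_{R\le M^2}M^{2/3}B\to2^{2/3}\max\mathcal A$.

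### C. The Resonances

Two bounds on $B$ are needed. First, (J1) and $k(mM)\ge2m/(3u)$ give

$$
M^{2/3}B_m\ll u^2m^{-8/3}. \tag{C.1}
$$

Second, (J1) gives $\sum_{mM\le3x/2}J_{mM}(x)^2\ll x^{-2/3}+M^{-1}$. Here the at most two terms with $|mM-x|<M$ produce $x^{-2/3}$, and the others produce $M^{-1}$. Grouping the $B_m$ by the value of $k(mM)$, we get

$$
M^{2/3}B\ll u^{-2/3}+M^{-1/3}. \tag{C.2}
$$

Take any sequence of pairs $(M,u)$ with $M\to\infty$, and pass to a subsequence with $u\to u_*\in[0,\infty]$. If $u_*$ is $0$ or $\infty$, then $M^{2/3}B\to0$ by (C.1) or (C.2).

Otherwise $R^3/M\to\infty$, and (C.1) allows the limit to be taken term by term. If $m/u_*$ is not an integer, then $|x_{k(mM)}-mM|/M$ is eventually bounded away from zero, so $M^{2/3}B_m\to0$ by (J1). In particular, the limit is zero when $u_*$ is irrational.

Suppose $u_*=m_0/k_0$ in lowest terms. Only the terms $m=im_0$ remain, and for each $i$ eventually $k(mM)=ik_0$. Define $s$ by

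$$
M(k_0u-m_0)=2^{-1/3}s\,(m_0M)^{1/3}.
$$

For $n=im_0M$ this gives $x_{ik_0}-n=2^{-1/3}(i^{2/3}s)\,n^{1/3}$. Pass to a subsequence with $s\to s_*\in[-\infty,\infty]$. If $s_*$ is infinite, (J1) shows that the limit is zero. If it is finite, (J4) gives

$$
M^{2/3}B\to2^{2/3}k_0^{-2}m_0^{-2/3}\mathcal A(s_*).
$$

The function $\mathcal A$ is continuous and vanishes at infinity, so it attains its maximum. Every subsequential limit is thus at most $2^{2/3}\max\mathcal A$. Equality holds for $u=1+2^{-1/3}sM^{-2/3}$ with $s$ a maximizer. ∎

## Appendix D. Variance: Upper Bound and Limiting Regimes

### A. An Exponential Sum Estimate

**Lemma D.1 (Vinogradov, van der Corput).** *Let $F\ge X\ge2$, $\alpha\ge1$ and $\kappa=2^{-18}$. Let $\psi$ be real and smooth on an interval $I\subset[X,2X]$, with*

$$
\alpha^{-r}F\le\frac{t^r}{r!}|\psi^{(r)}(t)|\le\alpha^rF\qquad(t\in I,\ r\ge1).
$$

*Then*

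$$
\sum_{i\in I\cap\mathbb Z}e^{2\pi j\psi(i)}\ll\alpha^3X\exp\Big(-\kappa\frac{\log^3X}{\log^2F}\Big).
$$

For $F\ge X^4$ this is Vinogradov's estimate [14, Thm. 8.25], in the interval form of [15, Sec. 4]. That result allows $\alpha^{\pm r^3}$ in the hypothesis and has $\alpha$ in place of $\alpha^3$. Its side condition $\log\alpha<10^{-3}\log^3X/\log^2F$ can be dropped, since the bound is trivial when it fails.

For $X\le F<X^4$, choose $r\in\{3,4,5\}$ with $X^{-2}\le FX^{-r}\le X^{-1}$. Van der Corput's $r$-th derivative test [12, Thms. 5.11, 5.13] then gives $O(\alpha^3X^{29/30})$, which is stronger.

### B. Cancellation within One Harmonic

**Lemma D.2.** *If $4\le n\le R^3$ and $K=n/(2\pi R)\ge2$, then*

$$
P_n^2\ll\frac\eta n,\qquad\text{where }\ \eta=\exp\Big(-\frac\kappa5\,\frac{\log^3K}{\log^2n}\Big).
$$

*Proof.* By (A.3) we may assume $\eta\le\frac12$. Note that $R>1$, $K\le n^{2/3}$ and $\eta\ge K^{-\kappa/5}$. Thus $\eta K\ge1$ and $K/\eta\le n$.

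The terms of $P_n$ with $K<k\le(1+\eta)K$ contribute $O(\eta n^{-1/2})$. By (A.3), those with $k>K/\eta$ contribute $O(\eta^{1/2}n^{-1/2})$.

On the remaining range $(1+\eta)K\le t\le K/\eta$, put

$$
\psi(t)=\frac{\Phi(2\pi Rt,n)}{2\pi}+\frac t2,\qquad\text{so that}\quad\psi'(t)=R\sqrt{1-K^2/t^2}+\frac12.
$$

The term $t/2$ accounts for $(-1)^k$. All nonconstant coefficients in the binomial series of the square root are negative. Keeping only the first of them gives, for $r\ge2$,

$$
\frac{t^r}{r!}|\psi^{(r)}(t)|\ge\frac{RK^2}{2t}\ge\frac{\eta n}{4\pi}.
$$

The last lower bound also holds for $r=1$, because $t\psi'(t)\ge RK\sqrt{2\eta}$.

On the complex disc $|z-t|<t-K$ we have $|\psi'(z)|\le2R$. Since $t/(t-K)\le2/\eta$, Cauchy's estimate gives

$$
\frac{t^r}{r!}|\psi^{(r)}(t)|\le2Rt\,(2/\eta)^{r-1}\le n\,(2/\eta)^r.
$$

So Lemma D.1 applies with $F=n$ and $\alpha=4\pi/\eta$. On any subinterval of the range that lies in $[X,2X]$, with $K\le X\le K/\eta$, it bounds the exponential sum by $O(\eta^2X)$.

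The weight $k^{-1}x_k^{-1/2}a(K/k)$ is a product of two positive monotone factors, bounded by $X^{-1}n^{-1/2}$ and $1$. By partial summation, each dyadic interval contributes $O(\eta^2n^{-1/2})$. There are $O(1/\eta)$ such intervals, so $P_n\ll\eta^{1/2}n^{-1/2}$. ∎

*Proof of Theorem 3(b), and of the upper bound in (a) for $R\le M^2$.* Every $n=mM$ in $U$ satisfies $\log n\le6\log M$. There are at most $4\pi R/M$ terms with $K<2$, and each is $O(1/R)$ by (A.3). On a range $2^i\le K<2^{i+1}$, the sum of $1/n$ is $O(1/M)$. By Lemma D.2, with an absolute $\kappa'>0$,

$$
MU\ll1+\sum_{i\ge1}\exp\big(-\kappa'i^3/\log^2M\big)\ll(\log M)^{2/3}.
$$

If $R\le N/w_N$, every term has $K\ge w_N/(2\pi)$. For $C_0$ large, Lemma D.2 then gives $P_n^2\ll n^{-1}(\log N)^{-2}$, whence $MU\ll1/\log N$. Both claims follow from (A.5). ∎

### C. Cancellation across Harmonics

We now prove that, for large $N$,

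$$
MU=\tfrac13+O(1/\log R)\qquad(R\ge Nw_N). \tag{D.1}
$$

By (A.5), this gives Theorem 3(c). It also gives the upper bound in (a) for $R>M^2$.

In this range $u\ge w_N$, and $u\ge R^{2/3}$ when $R>N^3$. Treating $R\le N^3$ and $R>N^3$ separately, we get for large $N$

$$
\frac{\log^3u}{\log^2R}\ge\frac{C_0^3}{10}\log\log R. \tag{D.2}
$$

Put $\eta=(\log R)^{-2}$. By (D.2), $\eta u\ge\sqrt u$.

Write $\Theta_{km}=M\Phi(ku,m)$. Expanding the squares in $U$ gives

$$
MU=\frac8{\pi^3u}\sum_{k,l\ge1}\frac{(-1)^{k+l}}{(kl)^{3/2}}\sum_m a\Big(\frac m{ku}\Big)a\Big(\frac m{lu}\Big)\big[\cos(\Theta_{km}-\Theta_{lm})-\sin(\Theta_{km}+\Theta_{lm})\big],
$$

where $1\le m<u\min(k,l)$ and $m\le R^3/M$. By symmetry, consider $k\le l$.

*Trivial estimates.* A pair $(k,l)$ contributes $O((kl)^{-3/2}\min(k,R^2))$. So the pairs with $k>R^3$ contribute $O(1/R)$ in total. For the others,

$$
\sum_{k\le R^3}\ \sum_{l\ge k}k^{-1/2}l^{-3/2}\ll\log R. \tag{D.3}
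$$

Among these, the pairs with $k<l<(1+\eta)k$ contribute $O(\eta\log R)$.

*Oscillating terms.* Consider both phases when $l\ge(1+\eta)k$, and the sum phase when $l=k$. We claim that each such sum over $m$ is $O(\eta ku)$. By (D.3), their total contribution is then $O(\eta\log R)$.

There are $O(\eta ku)$ values of $m$ outside $[\eta ku,(1-\eta)ku]$. On this interval put

$$
\psi(t)=\frac M{2\pi}\big[\Phi(ku,t)\pm\Phi(lu,t)\big],\qquad F=Mku.
$$

Then

$$
\psi'(t)=-\frac M{2\pi}\Big[\arccos\frac t{ku}\pm\arccos\frac t{lu}\Big],
$$

$$
\psi''(t)=\frac M{2\pi}\sum_{i\ge0}\binom{2i}i4^{-i}\,t^{2i}\big[(ku)^{-2i-1}\pm(lu)^{-2i-1}\big].
$$

Each bracket in the series is at least $\frac\eta2(ku)^{-2i-1}$, and $\binom{2i}i4^{-i}\ge1/(2i+1)$. For $r\ge2$, differentiate $r-2$ times and keep only the term with $2i\in\{r-2,r-1\}$. This gives

$$
\frac{t^r}{r!}|\psi^{(r)}(t)|\ge\frac{\eta^{r+2}}{4\pi r^3}F.
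$$

The same holds for $r=1$, since the bracket in $\psi'$ has magnitude at least $\eta^2/2$.

On the complex disc $|z|<ku$ we have $|\psi'(z)|\le M$. Cauchy's estimate then gives $t^r|\psi^{(r)}(t)|/r!\le\eta^{-r}F$. So Lemma D.1 applies with $\alpha=64\eta^{-3}$.

The relevant scales satisfy $\sqrt u\le X\le F\le2\pi R^4$. By (D.2), with $C_0$ large, every exponential sum over a subinterval of $[X,2X]$ is $O(\eta^2X)$. The weights are monotone and bounded by $1$, and there are $O(1/\eta)$ dyadic intervals. Partial summation proves the claim.

*Main term.* What remains is the difference phase with $l=k$:

$$
\frac8{\pi^3u}\sum_{k\le R^3}k^{-3}\sum_m\sqrt{1-m^2/(ku)^2}.
$$

For $k\le R$ the condition $m\le R^3/M$ is automatic, and the inner sum is $\frac\pi4ku+O(1)$. The terms with $k>R$ contribute $O(1/R)$. The total is

$$
\frac{2\zeta(2)}{\pi^2}+O\Big(\frac1u+\frac1R\Big)=\frac13+O\Big(\frac1{\log R}\Big).
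$$

This proves (D.1). ∎

## Appendix E. Variance: Lower Bound

The aim is to find an amplitude at which many terms of the sums $P_{mM}$ reinforce each other. The nonnegative product used for this is the device of Bohr and Jessen's proof of Kronecker's theorem [16]. It requires a quantitative form of linear independence of the frequencies.

Let $M$ be large and $L=\lfloor(\log M)^{1/5}\rfloor$. Put

$$
\mathcal P=\{(k,m):1\le m<k\le L,\ \gcd(k,m)=1\},\qquad T=|\mathcal P|,
$$

so that $L-1\le T\le L^2$. Define

$$
\omega_{km}(u)=\partial_u\Phi(ku,m)=\sqrt{k^2-m^2/u^2}.
$$

**Lemma E.1.** *There are $u_0\in[1,1+L^{-10T}]$ and $\delta=M^{-o(1)}$ such that*

$$
\Big|\sum_{\nu\in\mathcal P}h_\nu\omega_\nu(u_0)\Big|\ge\delta
$$

*for every nonzero integer vector $h$ with $\max_\nu|h_\nu|\le L+1$.*

*Proof.* Put $w=u^{-2}$ and $G_h(w)=\sum_{\mathcal P}h_{km}\sqrt{k^2-m^2w}$. Then

$$
G_h^{(r)}(w)=\sigma_r\sum_{\nu\in\mathcal P}h_\nu\omega_\nu\tau_\nu^r,\qquad\tau_{km}=\frac{m^2}{k^2-m^2w},\qquad\sigma_r=(-1)^rr!\binom{1/2}r.
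$$

Here $\frac14\le|\sigma_r|\le r!$. For $0<w\le1$ we also have $1\le\omega_\nu\le L$ and $0<\tau_\nu\le L$.

At $w=1$ the $\tau_\nu$ are distinct rationals with denominators below $L^2$, so they differ by at least $L^{-4}$. Choose $\nu_0$ with $h_{\nu_0}\ne0$, and let $Q(x)=\prod_{\nu\ne\nu_0}(x-\tau_\nu)$. Then

$$
\Big|\sum_\nu h_\nu\omega_\nu Q(\tau_\nu)\Big|\ge L^{-4T}.
$$

The absolute values of the coefficients of $Q$ sum to at most $(1+L)^T$. Hence some $r=r(h)<T$ satisfies

$$
|G_h^{(r)}(1)|\ge\tfrac14L^{-4T}(1+L)^{-T}\ge2L^{-6T}.
$$

On $(0,1]$ we have $|G_h^{(r+1)}|\le T!\,T(L+1)L^{T+1}\le L^{4T}$. Thus $|G_h^{(r)}|\ge L^{-6T}$ on $I=[1-L^{-10T},1]$.

Take $L^{2T}$ points of $I$ with spacing $d=L^{-12T}$, and set $\delta=L^{-6T}(d/2)^T$. At most $r$ of these points satisfy $|G_h|<\delta$. Otherwise the divided difference on $r+1$ such points would have magnitude below $\delta\,2^r/(r!\,d^r)\le L^{-6T}/r!$. This is impossible, because it equals a value of $G_h^{(r)}/r!$ on $I$.

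All vectors $h$ together exclude at most $T(2L+3)^T<L^{2T}$ points. Choose a remaining point $w_0$, and put $u_0=w_0^{-1/2}$. Finally, $\log(1/\delta)\ll L^4\log L=o(\log M)$. ∎

*Proof of the lower bound in Theorem 3(a).* Let $u=u_0+t/M$ with $0\le t\le M^{1/3}$, so that $1\le u\le1+1/L$. Consider

$$
\Lambda(t)=\sqrt{Mu}\sum_{m\le L}\frac{P_{mM}}{\sqrt m}=\sum_{m\le L}\ \sum_{k>m/u}\frac{(-1)^k}{m^{1/2}k^{3/2}}\,a\Big(\frac m{ku}\Big)\sin\Big(M\Phi(ku,m)-\frac\pi4\Big).
$$

Only indices $k\ge m$ occur. The terms with $k=m$ contribute $O(1)$, and so do those with $k>L$.

For $m<k\le L$, abbreviate $\omega_{km}=\omega_{km}(u_0)$. Taylor's formula gives

$$
M\Phi(ku,m)=M\Phi(ku_0,m)+t\omega_{km}+O(L^2M^{-1/3}),
$$

and the factor $a$ changes by $O(LM^{-2/3})$. Therefore

$$
\Lambda(t)=\sum_{1\le m<k\le L}\beta_{km}\,\xi_{km}(t)+O(1),
$$

where

$$
\beta_{km}=\frac{a(m/(ku_0))}{m^{1/2}k^{3/2}}>0,\qquad\xi_{km}(t)=(-1)^k\sin\Big(M\Phi(ku_0,m)+t\omega_{km}-\frac\pi4\Big).
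$$

Let $\Pi(t)=\prod_{\nu\in\mathcal P}(1+\xi_\nu(t))\ge0$, and let $\langle\cdot\rangle$ denote the mean over $0\le t\le M^{1/3}$. Every pair $(k,m)$ above equals $i\nu$ for a unique $\nu\in\mathcal P$ and an integer $1\le i\le L$, and then $\omega_{km}=i\omega_\nu$.

Expand $\Pi$ and $\Pi\xi_{km}$ into complex exponentials. Their frequencies have the form $\sum h_\nu\omega_\nu$ with $|h_\nu|\le L+1$. The absolute values of their coefficients sum to at most $2^T$. By Lemma E.1, the terms with $h\ne0$ have total mean

$$
O(2^T\delta^{-1}M^{-1/3})=O(M^{-1/4}).
$$

In $\Pi$, the only term with $h=0$ is $1$. In $\Pi\xi_{km}$, a term with $h=0$ requires $i=1$ and comes from the constant part $\frac12$ of $\xi_{km}^2$. Hence

$$
\langle\Pi\rangle=1+o(1),\qquad\langle\Pi\Lambda\rangle=\frac12\sum_{\nu\in\mathcal P}\beta_\nu+O(1).
$$

Retain only $m\le L/3$ and $2m<k\le3m$. With $\operatorname{tot}$ denoting Euler's totient,

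$$
\sum_{\nu\in\mathcal P}\beta_\nu\gg\sum_{m\le L/3}\frac{\operatorname{tot}(m)}{m^2}\gg\log L.
$$

Since $\Pi\ge0$, some $t$ has $\Lambda(t)\gg\log L$. At the corresponding amplitude $R=Mu/(2\pi)$ we have $LM\le R^3$, and the Cauchy–Schwarz inequality gives

$$
(\log L)^2\ll\Lambda(t)^2\le(1+\log L)\,Mu\sum_{m\le L}P_{mM}^2\ll MU\log L.
$$

Thus $MU\gg\log L\gg\log\log N$. Since $\mu/R\to1$, (A.5) completes the proof. ∎

## Appendix F. Proof of Corollary 4

We have $E\|\hat\theta-\theta\|^2=4g^2+S$. The first claim follows from Lemma B.1 and Theorem 2, together with $S\le\frac12$ for bounded $N$.

Let $R\ge1$, so that $\mu\ge R/2$. Treating $|D|\le\mu/2$ and $|D|>\mu/2$ separately gives

$$
0\le|\mu+D|-\operatorname{Re}(\mu+D)\le12|D|^2/\mu.
$$

By (A.2), $\hat A=\mu+\operatorname{Re}D+O(1/N)$. Since $E(D)=0$, this proves the formula for $E(\hat A)$. With (A.4) it also gives

$$
\sqrt{6N\operatorname{Var}(\hat A)}=\sqrt{6NU}+O(N^{-1/6}).
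$$

The estimates for $U$ in Appendices D and E prove the last claim. ∎

## References

[1] P. Carbone and J. Schoukens, "A rigorous analysis of least squares sine fitting using quantized data: the random phase case," *IEEE Trans. Instrum. Meas.*, vol. 63, 2014; arXiv:1804.07610.

[2] F. C. Alegria, "Bias of amplitude estimation using three-parameter sine fitting in the presence of additive noise," *Measurement*, vol. 42, 2009.

[3] P. Händel, "Amplitude estimation using IEEE-STD-1057 three-parameter sine wave fit: statistical distribution, bias and variance," *Measurement*, vol. 43, 2010.

[4] Y. Wang and Z. Xu, "The performance of PCM quantization under tight frame representations," *SIAM J. Math. Anal.*, vol. 44, pp. 2802–2823, 2012; arXiv:1103.3846.

[5] H. Zhou and Z. Xu, "The lower bound of the PCM quantization error in high dimension," arXiv:1403.4311.

[6] K. Melnykova and Ö. Yılmaz, "Memoryless scalar quantization for random frames," arXiv:1804.02839.

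[7] D. Jimenez, L. Wang and Y. Wang, "White noise hypothesis for uniform quantization errors," *SIAM J. Math. Anal.*, vol. 38, pp. 2042–2056, 2007.

[8] D. Bellan, "On the validity of the noise model of quantization for the frequency-domain amplitude estimation of low-level sine waves," *Metrol. Meas. Syst.*, vol. 22, pp. 89–100, 2015.

[9] N. M. Blachman, "The intermodulation and distortion due to quantization of sinusoids," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

[10] H. Pan and A. A. Abidi, "Spectral spurs due to quantization in Nyquist ADCs," *IEEE Trans. Circuits Syst. I*, vol. 51, 2004.

[11] F. W. J. Olver et al., Eds., *NIST Handbook of Mathematical Functions*. Cambridge Univ. Press, 2010.

[12] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., revised by D. R. Heath-Brown. Oxford Univ. Press, 1986.

[13] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge Univ. Press, 1944.

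[14] H. Iwaniec and E. Kowalski, *Analytic Number Theory*. Amer. Math. Soc., 2004.

[15] K. Matomäki, M. Radziwiłł, X. Shao, T. Tao and J. Teräväinen, "Singmaster's conjecture in the interior of Pascal's triangle," *Q. J. Math.*, vol. 73, 2022; arXiv:2106.03335.

[16] H. Bohr and B. Jessen, "One more proof of Kronecker's theorem," *J. London Math. Soc.*, vol. 7, 1932.
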